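# Federated Learning under Affine Distribution Shifts: How Many Devices Are Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the affine-shift model of federated learning, $n$ devices each hold $m$ samples from one ground distribution, and each device sees the $d$ features through its own unknown affine map. We determine when such a network can learn the ground task. We consider polynomial predictors of any fixed degree $K\ge5$ and sub-Gaussian ground distributions that satisfy a regularity condition. If $m\le d-\sqrt d$, no number of devices is enough. If $d\log^3d\le m\le cd^2$, the necessary and sufficient number of devices is $d^{\Theta(\log d/\log\log d)}$. Once $m\ge Cd^2$, it falls to $\Theta(d^K/m)$, as if there were no shifts. In the middle regime no device can be aligned individually in general, and we attain the optimal order with a one-round algorithm, `FedFrame`, that averages invariants of the local moments. The regularity condition holds with overwhelming probability after an inverse-polynomial random perturbation of arbitrary moment tensors.

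## 1 Introduction

Federated learning rests on the hope that many devices with little data can replace one device with a lot of data. Heterogeneity puts this hope in doubt. Reisizadeh, Farnia, Pedarsani and Jadbabaie (2020) proposed a concrete model of it: there is one ground distribution, and device $i$ stores its features as $\Lambda^i x+\delta^i$. They train a classifier that tolerates small shifts of this kind. Their generalization bound decays with the local sample size $m$, but it does not improve with the number of devices $n$.

This leaves open the basic statistical question about the model. *Can the network learn the ground task, and can more devices make up for fewer samples per device?*

Parameter counting suggests two different answers. An affine map has about $d^2$ parameters, so a device might need $d^2$ samples. But each sample has $d$ coordinates, so $d$ samples might do. We show that both thresholds are real, and that a quasi-polynomial plateau lies between them.

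| Samples per device | Devices necessary and sufficient |
|---|---|
| $m\le d-\sqrt d$ | no finite number |
| $d\log^3 d\le m\le cd^2$ | $d^{\Theta(\log d/\log\log d)}$ |
| $Cd^2\le m\le d^K$ | $\Theta(d^K/m)$ |

The plateau arises as follows. With slightly more than $d$ samples a device can whiten its features, which reduces its shift to an unknown rotation. Below $d^2$ samples the rotation cannot in general be found, so the network must rely on rotation invariants. An invariant of degree $q$ costs $d^{\Theta(q)}$ devices to estimate. There are only $q^{O(q)}$ such invariants, however large $d$ is. To determine polynomially many parameters, $q$ must therefore reach order $\log d/\log\log d$. We prove that this obstruction binds every algorithm, and that it is the only obstruction.

Our contributions are the following.

- We give a one-round algorithm that recovers the low-order moments of the ground distribution, up to one common rotation, under arbitrary invertible shifts. It uses $d\log^3d$ samples per device.
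- We prove that invariants of degree $O(\log d/\log\log d)$ stably determine randomly perturbed moment tensors. This order is optimal.
- We prove matching lower bounds for all algorithms. For our hard tasks, polynomially many devices with $cd^2$ samples each reveal only $O(\log d)$ bits, in the sense of Theorem 5.

### 1.1 Related work

Two lines of work are closest: (i) learning from many small heterogeneous datasets, and (ii) estimation under group actions.

Device-specific shifts are incidental parameters in the sense of Neyman and Scott (1948). For translations, two samples per device can already identify the ground distribution (Kotlarski, 1967). Small batches are also known to be useful for subspace recovery (Duchi et al., 2022) and mixed linear regression (Kong et al., 2020; Jain et al., 2023). Farnia et al. (2022) learn device-specific transport maps jointly with a shared predictor. Multi-task bounds in the style of Baxter (2000) apply once each device can fit its own parameters, which here means $m\gtrsim d^2$. Our third regime follows from that standard argument. We know of no earlier characterization below it.

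In orbit recovery, the sample complexity is governed by the least degree of invariants that determines the signal (Abbe et al., 2018; Bandeira et al., 2023). Those results fix the group and let the noise grow. Here the group grows with $d$, so we must find the degree and control its conditioning. Tensor diagrams were used in related statistical problems by Moitra and Wein (2019) and Kunisky et al. (2024). The latter also exploit near-orthogonality of pairings. For generic matrix tuples, words of logarithmic length span the matrix algebra (Klep and Špenko, 2016).

We borrow several techniques. The decoupling inequality is from Costello et al. (2006), and Bhaskara et al. (2019) used decoupling for smoothed analysis. Restricting a multilinear map to a direct sum is familiar from the theory of analytic rank (Lovett, 2019). Unbiased estimation of polynomials in a covariance matrix appears in Kong and Valiant (2018). Our second-moment calculation resembles that of Montanari et al. (2015).

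## 2 Federated Learning Scenario

Let $(X,Y)\sim P$ be the ground distribution. Node $i\in\{1,\dots,n\}$ holds $m$ independent copies of
$$(\Lambda^iX+\delta^i,\;Y).$$
The matrices $\Lambda^i$ are invertible. Apart from this, the shifts are arbitrary and unknown. Since $P$ is only defined up to an affine map, we normalize its mean and covariance.

**Assumption 1 (Ground distribution).** We have $|Y|\le1$, $\mathbb EX=0$, $\mathbb EXX^\top=I$, and $\mathbb Ee^{\langle v,X\rangle}\le e^{\kappa^2\|v\|^2/2}$ for all $v\in\mathbb R^d$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $[t]$ for $t$ clipped to $[-1,1]$. Let $\mathcal F$ be the set of polynomials $\sum_{j\le K}\langle w_j,x^{\otimes j}\rangle$ with $\sum_j\|w_j\|^2\le d^{2K}$. The network outputs a polynomial $\hat f$ of degree at most $K$. Its excess risk is
$$\mathcal E(\hat f)=\inf_{h\text{ affine}}\mathbb E\big([\hat f(h(X))]-Y\big)^2-\min_{f\in\mathcal F}\mathbb E\big(f(X)-Y\big)^2 .$$
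The first term is the same on every node, including an unseen one. Given $\hat f$, a new user can fit the adapter $h$ to constant accuracy from $O(d^2)$ samples, by (F2) in Appendix A. Learning from scratch takes $\Theta(d^K)$ samples.

**Moments and diagrams.** Put $M_j=\mathbb E[YX^{\otimes j}]$, and let $\mathcal M$ be the list of the tensors $M_j$ and $\mathbb E X^{\otimes j}$ for $j\le2K$. For a matrix $A$, the notation $A\cdot\mathcal M$ means that $A$ is applied to every index of every tensor.

A *diagram* is a multigraph on vertices $1,\dots,r$ with one additional dangling edge, in which every vertex has degree three or four. Place $M_3$ or $M_4$ at each vertex, according to its degree, and sum over the indices of the internal edges. The result is a vector $v_G\in\mathbb R^d$. An example is
$$(v_G)_i=\sum_{j,k,l}(M_4)_{ijkl}(M_3)_{jkl}.$$
For a constant $a$, let $q=\lceil a\log d/\log\log d\rceil$. Let $V$ be the matrix whose columns are the vectors $v_G$ of all diagrams with at most $q$ vertices. It has $q^{O(q)}=d^{O(1)}$ columns.

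**Assumption 2 ($a$-regularity).** The pair $(M_3,M_4)$ satisfies $VV^\top\succeq d^{-aq}I$.

This assumption asks for a quasi-polynomially small amount of asymmetry. Theorem 3 shows that it is typical.

Throughout, $K\ge5$, $\kappa\ge1$, $a$ and the target accuracy $\eta\in(0,0.01]$ are fixed, and $d$ is sufficiently large. Positive constants $c,C$ may depend on the fixed parameters and may change between lines.

We define $n^*(m)$ as the least $n$ for which some algorithm achieves $\mathcal E(\hat f)\le\eta$ with probability at least $2/3$, for all shifts and all $P$ satisfying Assumptions 1 and 2. The algorithm may pool the raw data and use unlimited computation.

## 3 The Proposed `FedFrame` Algorithm

Rotating the features by an orthogonal matrix $O$ replaces $\mathcal M$ by $O\cdot\mathcal M$ and $V$ by $OV$. Hence
$$\Gamma=V^\top V\qquad\text{and}\qquad \mathcal J=V^\top\cdot\mathcal M$$
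do not change. They describe the ground distribution in a coordinate frame that the distribution itself defines. All nodes can estimate these same numbers without aligning with one another.

Every entry of $(\Gamma,\mathcal J)$ is a full contraction of at most $R=2Kq+1$ moment tensors. A node's estimates of those tensors are very noisy. However, if it uses an independent estimate at each vertex, then the noise creates no bias, and averaging over nodes removes it.

> **Algorithm 1: `FedFrame`**
>
> *Each node $i$:*
> 1. Form $R$ independent, nearly unbiased estimates $Z_1,\dots,Z_R$ of $O^i\cdot\mathcal M$, where $O^i$ is one unknown orthogonal matrix (Lemma 1).
> 2. Evaluate each entry of $(\Gamma,\mathcal J)$ using a different $Z_r$ at each vertex, and upload the results.
>
> *Server:*
>
> 3. Average the uploads to get $(\hat\Gamma,\hat{\mathcal J})$, and symmetrize $\hat\Gamma$.
> 4. Let the columns of $U$ be the top $d$ eigenvectors of $\hat\Gamma$, scaled so that $U^\top\hat\Gamma U=I$. Set $\hat{\mathcal M}=U^\top\cdot\hat{\mathcal J}$.
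>
> **Output:** the $f\in\mathcal F$ minimizing $\mathbb E f(X)^2-2\mathbb E[Yf(X)]$, computed from $\hat{\mathcal M}$.

Each node communicates once and sends $d^{O(1)}$ numbers. The server needs only their sum. The running time is $d^{O(q)}$.

## 4 Theoretical Guarantees: Recovery, Regularity and Lower Bounds

**Theorem 1 (Number of devices).** There is an absolute constant $a_0$ such that, for every fixed $a\ge a_0$,
$$n^*(m)=\begin{cases}\infty,& m\le d-\sqrt d,\\[2pt] d^{\Theta(\log d/\log\log d)},& d\log^3d\le m\le cd^2,\\[2pt] \Theta(d^K/m),& Cd^2\le m\le d^K.\end{cases}$$

*Proof.* Combine Theorems 2, 4 and 5 below. ∎

### 4.1 Recovery guarantees

**Theorem 2 (Small nodes).** Let Assumptions 1 and 2 hold, with $m\ge d\log^3d$ and $n=\lceil d^{Cq}\rceil$. With probability at least $0.9$, `FedFrame` achieves
$$\min_{O\text{ orthogonal}}\|\hat{\mathcal M}-O\cdot\mathcal M\|\le d^{-q}\qquad\text{and}\qquad\mathcal E(\hat f)\le\eta .$$
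If the matrices $\Lambda^i$ are known to be orthogonal, then $m\ge\log d$ suffices.

*Proof.* See Appendix B. ∎

The next result justifies Assumption 2. Its centers are arbitrary, and may be zero, of low rank or highly symmetric.

**Theorem 3 (Regularity is typical).** For every $b\ge1$ there is $a=a(b)$ with the following property. Let $A_3,A_4$ be symmetric tensors of orders three and four with norms at most $d^b$. Let $G_3,G_4$ be independent standard Gaussian vectors in the corresponding spaces of symmetric tensors. Then
$$(A_3+d^{-b}G_3,\;A_4+d^{-b}G_4)$$
is $a$-regular with probability at least $1-e^{-\sqrt d}$.

*Proof.* See Appendix C. ∎

Together with step 4 of the algorithm, this shows that invariants of degree $O(\log d/\log\log d)$ determine such a pair up to an orthogonal map. The order cannot be lowered: there are only $s^{O(s)}$ linearly independent invariants of degree at most $s$, while the space of orbits has dimension of order $d^4$.

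For large nodes, regularity is not needed.

**Theorem 4 (Large nodes).** Let $|Y|\le1$. Minimize the empirical clipped squared loss jointly over one polynomial of degree at most $K$ and one affine adapter per node. With probability at least $0.9$, the resulting polynomial satisfies
$$\mathcal E(\hat f)\le C\sqrt{\frac{d^2}{m}+\frac{d^K}{nm}} .$$

*Proof.* See Appendix D. ∎

These guarantees extend beyond polynomial tasks. Suppose that $X$ is Gaussian and $\mathbb E[Y\mid X]$ is $L$-Lipschitz, as for a spectrally normalized network. Its degree-$K$ Hermite truncation then lies in $\mathcal F$ and is within $L^2/K$ of the Bayes risk.

### 4.2 Lower bounds

**Theorem 5.** Let $a\ge a_0$. The following bounds hold even for Gaussian features and binary labels.

1. If $m\le d-\sqrt d$, then $n^*(m)=\infty$.
2. If $m\le cd^2$, then $n^*(m)\ge d^{\,c\log d/\log\log d}$, even when all shifts are orthogonal.
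3. For every $m$, we have $n^*(m)\ge cd^K/m$, even without shifts.

Moreover, let $1\le s\le\log d$ be an integer and let $n\le d^{s/6}$. For the random task used in part 2, with probability $1-o(1)$ the law of all the data is within $o(1)$ in total variation of one of
$$\exp\big(3s(10s)^{6s}\log d\big)$$
fixed distributions.

*Proof.* See Appendix E. ∎

When $n$ is polynomial in $d$, we can take $s$ constant. The data of the whole network can then be simulated from $O(\log d)$ bits about the task.

**Scope.** Theorem 1 does not cover the windows $d-\sqrt d<m<d\log^3d$ and $cd^2<m<Cd^2$. The upper bounds hold for shifts of any size. Parts 1 and 2 of Theorem 5 use large shifts, so they do not contradict guarantees for shifts near the identity. We do not claim that the minimization in Theorem 4 is computationally efficient.

## Appendix A: Preliminaries and Useful Lemmas

We use the following standard facts.

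**(F1) Covariance estimation** (Vershynin, 2018, Theorem 4.6.1). Let $\hat\Sigma$ be the empirical second-moment matrix of $Cd$ independent centered isotropic $\kappa$-sub-Gaussian vectors. Then $\|\hat\Sigma-I\|_{\rm op}\le1/10$ with probability at least $1-e^{-d}$, and $\mathbb E\|\hat\Sigma-I\|_{\rm op}^2\le1/100$.

**(F2) Polynomially parametrized classes** (Warren, 1968; Haussler, 1995). Suppose that, for each $z$, $g_w(z)$ is a polynomial of degree at most $K+1$ in $w\in\mathbb R^p$. Then $\{[g_w]\}$ has $L^2(\mu)$ covering numbers at most $(C/\epsilon)^{Cp}$ for every probability measure $\mu$. By symmetrization and chaining, the expected uniform deviation of its average squared loss on $N$ independent samples is at most $C\sqrt{p/N}$. The samples need not be identically distributed.

**(F3) Concentration** (Vershynin, 2018; Meckes, 2019). An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2L^2}$. Its centered $L^t$ norm is at most $CL\sqrt t$. On the unit sphere of $\mathbb R^d$, and on each component of the orthogonal group with the Frobenius metric, the corresponding bound is $CL\sqrt{t/d}$.

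**(F4) Decoupling** (Costello et al., 2006). Let $\xi_1,\dots,\xi_p$ be independent, with independent copies $\xi_v^0,\xi_v^1$. For any event $\mathcal A$, applying Cauchy–Schwarz $p$ times gives
$$\Pr\big(\mathcal A(\xi_1,\dots,\xi_p)\big)^{2^p}\le\Pr\big(\mathcal A(\xi_1^{\omega_1},\dots,\xi_p^{\omega_p})\text{ for all }\omega\in\{0,1\}^p\big).$$

**(F5) Invariants** (Weyl, 1939). The orthogonally invariant tensors of order $\ell$ are spanned by the *pairings* $\omega_\pi$. Here $\pi$ is a perfect matching of the $\ell$ indices, and $\omega_\pi$ is the product of identity matrices along $\pi$.

**(F6) Spherical harmonics.** The space $\mathcal H_\ell$ of degree-$\ell$ harmonics on the unit sphere of $\mathbb R^r$ is irreducible. Up to scale, it is equivariantly isometric to the traceless symmetric tensors of order $\ell$. Its dimension $D$ is nondecreasing in $\ell$ and at least $\binom r\ell$. An orthonormal basis divided by $\sqrt D$ gives a map $\Phi$ with
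$$\|\Phi(u)\|=1,\qquad \mathbb E\,\Phi\Phi^\top=I/D,\qquad\langle\Phi(u),\Phi(v)\rangle=Q_\ell(\langle u,v\rangle).$$
Here $Q_\ell(z)=\mathbb E(z+\mathrm i\sqrt{1-z^2}\,w)^\ell$, where $w$ is one coordinate of a uniform unit vector in $\mathbb R^{r-1}$. In particular, $|Q_5(z)|\le C(|z|^5+r^{-5/2})$.

The next three lemmas are proved in Appendix F. The first implements step 1 of the algorithm.

**Lemma 1.** Let Assumption 1 hold and let $\ell\ge1$. From $CR\ell d$ samples, a node can compute $Z_1,\dots,Z_R$ with the following property. With probability at least $1-e^{-d}$ over an initial batch of samples, there is an orthogonal $O$ such that, conditionally on that batch, the $Z_r$ are independent and
$$\|\mathbb EZ_r-O\cdot\mathcal M\|\le d^C2^{-\ell},\qquad\mathbb E\|Z_r\|^2\le d^C .$$
If the node's matrix $\Lambda$ is known to be orthogonal, then $CR$ samples suffice.

The second lemma says that rotation averaging suppresses high total degree.

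**Lemma 2.** Let $t\le s\le\log d$, and let $v=F_1\otimes\dots\otimes F_t$ with $F_j\in\mathcal H_{\ell_j}$ on the sphere of $\mathbb R^d$. Let $\Pi$ average over one Haar orthogonal matrix acting on all $t$ arguments. If $\sum_j\ell_j>9s$, then $\|\Pi v\|_2^2\le d^{-3s}\|v\|_2^2$.

**The hard family.** Let $k\in\{5,K\}$ and $\sqrt d\le r\le d$. Write $x'$ for the last $r$ coordinates of $x$. Take $\Phi$ and $D\ge cr^k$ from (F6) with $\ell=k$. For $\theta\sim N(0,I_D)$, set
$$H_\theta(x)=\langle\theta,\Phi(x'/\|x'\|)\rangle,\qquad F_\theta(x)=\tfrac12\sin H_\theta(x)+\zeta(x/\|x\|).$$
Here $\zeta$ is a fixed function with $|\zeta|\le d^{-3}$. Under $P_\theta$, we have $X\sim N(0,I)$, $Y\in\{\pm1\}$ and $\mathbb E[Y\mid X]=F_\theta(X)$.

**Lemma 3.** There are absolute constants $a_0,c_0>0$ and a choice of $\zeta$ with the following property. Draw the shifts at random, and let $\mathsf P_\theta$ be the law of the data of all $n$ nodes under $P_\theta$. Suppose that there are probability measures $\mathsf P'_\theta$ and $\mathsf Q$ with
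$$\mathbb E_\theta\,\mathrm{TV}(\mathsf P_\theta,\mathsf P'_\theta)=o(1),\qquad\mathsf P'_\theta\le A\,\mathsf Q,\qquad\log A\le c_0D .$$
Then $n^*(m)>n$ for every $a\ge a_0$.

## Appendix B: Proof of Theorem 2

Apply Lemma 1 with $\ell=\lceil C_1q\log d\rceil$, where $C_1$ is chosen below. This uses $O(dq^2\log d)\le d\log^3d$ samples, or $O(q)\le\log d$ samples for orthogonal shifts. Since $ne^{-d}=o(1)$, we may condition on initial batches for which the lemma holds at every node.

**Estimating the invariants.** An entry of $(\Gamma,\mathcal J)$ is a sum of $d^{O(q)}$ products of at most $R$ tensor entries. It is multilinear in the tensors at its vertices, and it is unchanged when all of them are rotated by $O^i$. By independence of the $Z_r$, each node's estimate therefore has bias at most $d^{Cq}2^{-\ell}$ and second moment at most $d^{Cq}$. This constant $C$ does not depend on $C_1$.

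There are $d^{O(1)}$ entries. Given any constant $C_2$, we can thus choose $C_1$ and the exponent in $n$ so that Chebyshev's inequality gives, with probability at least $0.99$,
$$\|\hat\Gamma-\Gamma\|+\|\hat{\mathcal J}-\mathcal J\|\le\epsilon:=d^{-C_2q}.$$

**Recovering the moments.** Put $\lambda=d^{-aq}$. By Assumption 2, the $d$-th largest eigenvalue of $\Gamma$ is at least $\lambda$. That of $\hat\Gamma$ is then at least $\lambda/2$, so $\|U\|_{\rm op}^2\le2/\lambda$. The $d\times d$ matrix $B=U^\top V^\top$ satisfies
$$\|BB^\top-I\|_{\rm op}=\|U^\top(\Gamma-\hat\Gamma)U\|_{\rm op}\le2\epsilon/\lambda .$$
By the polar decomposition, $\|B-O\|_{\rm op}\le2\epsilon/\lambda$ for some orthogonal $O$. Now
$$\hat{\mathcal M}=B\cdot\mathcal M+U^\top\cdot(\hat{\mathcal J}-\mathcal J)$$
and $\|\mathcal M\|\le d^C$. Hence
$$\|\hat{\mathcal M}-O\cdot\mathcal M\|\le d^C\epsilon/\lambda+(2/\lambda)^K\epsilon\le d^{-q}$$
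when $C_2$ is large enough.

**The risk.** For $f\in\mathcal F$, the quantity $\mathbb Ef(OX)^2-2\mathbb E[Yf(OX)]$ is a linear functional of $O\cdot\mathcal M$ with norm at most $d^C$. The server thus knows it to within $d^{C-q}=o(1)$, uniformly over $\mathcal F$. The class $\mathcal F$ is rotation invariant, and clipping cannot increase the loss. Taking $h(x)=Ox$ gives $\mathcal E(\hat f)\le2d^{C-q}\le\eta$. ∎

## Appendix C: Proof of Theorem 3

Put $\sigma=d^{-b}$, $T=A_3+\sigma G_3$ and $S=A_4+\sigma G_4$. With probability at least $1-e^{-d}$, both tensors have norm at most $d^{b+3}$. We first obtain $\sqrt d$ well-conditioned vectors from $T$, and then use $S$ to span $\mathbb R^d$.

**Step 1: many diagrams.** Let $p$ be the least odd integer above $2\log d/\log\log d$. Take a cycle on $p$ vertices, attach the dangling edge to one vertex, and add a perfect matching on the others. The result is connected, has no loops, and has all degrees equal to three.

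There are $(p-2)!!$ matchings. A cubic diagram has at most $2^p$ directed Hamiltonian cycles starting at the vertex with the dangling edge. So each isomorphism class arises from at most $2^p$ matchings, and there are at least $p^{(1/2-o(1))p}=d^{1-o(1)}$ classes. Choose $L=\lceil\sqrt d\rceil$ pairwise non-isomorphic diagrams. Let $W\in\mathbb R^{d\times L}$ have their vectors $v_G(T)$ as its columns.

**Step 2: one linear combination.** Fix a unit vector $z\in\mathbb R^L$ and let $\Psi(T)=\sum_Gz_Gv_G(T)$. This is a homogeneous polynomial map of degree $p$. We claim that
$$\Pr(\|\Psi(T)\|\le\beta)\le\exp(-d^{1-o(1)}),\qquad\text{where }\beta=L^{-1/2}\big(\sigma/(5p)\big)^p. \tag{1}$$

Choose $G_*$ with $|z_{G_*}|\ge L^{-1/2}$. It has $(3p+1)/2$ edges, counting the dangling one. Take $J=\lfloor2d/(3p+1)\rfloor$ disjoint blocks of coordinates. In each block, assign distinct coordinates to the edges of $G_*$.

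For a vertex $v$ and a block $j$, let $E_{v,j}$ be the symmetric tensor equal to $6^{-1/2}$ on the six orderings of the three coordinates assigned to the edges at $v$, and zero elsewhere. These tensors are orthonormal. Hence
$$T=T^\circ+\sum_{v=1}^p\xi_v,\qquad\xi_v=\sigma\sum_{j=1}^Jg_{v,j}E_{v,j},$$
where the $g_{v,j}$ are independent standard Gaussians, independent of $T^\circ$.

Condition on $T^\circ$ and apply (F4). The alternating sum of the resulting $2^p$ values of $\Psi$ is its $p$-fold difference. Since $\Psi$ has degree $p$, this difference equals
$$\tilde\Psi(\xi_1^1-\xi_1^0,\dots,\xi_p^1-\xi_p^0),$$
where the multilinear map $\tilde\Psi$ sums, with weights $z_G$, over all ways to place its $p$ arguments bijectively at the vertices of each $G$. Therefore
$$\Pr(\|\Psi(T)\|\le\beta\mid T^\circ)^{2^p}\le\Pr\big(\|\tilde\Psi(\xi_1^1-\xi_1^0,\dots,\xi_p^1-\xi_p^0)\|\le2^p\beta\big). \tag{2}$$

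We now evaluate $\tilde\Psi(E_{1,j_1},\dots,E_{p,j_p})$. Among the $p$ coordinate triples, each coordinate occurs at most twice. In a nonzero term of the contraction along $G$, every internal edge uses two occurrences of one coordinate, and the dangling edge uses one occurrence. So exactly one coordinate can occur only once.

The coordinate of the dangling edge of $G_*$ already occurs only once. Thus the two ends of every internal edge of $G_*$ lie in the same block. By connectivity, $j_1=\dots=j_p$. The placement of the tensors is then an isomorphism from $G$ to $G_*$, so $G=G_*$. The identity placement contributes, and all terms for $G_*$ have the same sign.

It follows that, at the dangling coordinate of block $j$, the vector on the right of (2) has absolute value at least
$$L^{-1/2}(\sigma/\sqrt6)^p\prod_{v=1}^p|g^1_{v,j}-g^0_{v,j}| .$$
Each factor in the product is below $1/p$ with probability at most $1/(p\sqrt\pi)$. Since $2\sqrt6<5$, the displayed quantity is at most $2^p\beta$ with probability at most $1/\sqrt\pi<e^{-1/2}$. The $J$ blocks are independent, so (2) gives
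$$\Pr(\|\Psi(T)\|\le\beta)\le\exp(-J/2^{p+1}).$$
Because $2^p=d^{o(1)}$, this proves (1).

**Step 3: all linear combinations.** When $\|T\|\le d^{b+3}$, we have $\|W\|_{\rm op}\le d^{Cp}$. A net of the unit sphere of $\mathbb R^L$ with mesh $\beta d^{-Cp}/2$ has size $\exp(d^{1/2+o(1)})$. By (1) and a union bound, the least singular value of $W$ is at least $\beta/2$, except with probability $\exp(-d^{1-o(1)})$.

**Step 4: spanning $\mathbb R^d$.** Condition on such a $T$. For a unit vector $x$, let $S_x$ be the restriction of $S(x,\cdot,\cdot,\cdot)$ to the column space of $W$. It is a Gaussian vector of dimension $N=\binom{L+2}3\ge d^{3/2}/6$. For any symmetric tensor $B$ of order three,
$$\|\mathrm{Sym}(x\otimes B)\|^2=\tfrac14\big(\|B\|^2+3\|B(x,\cdot,\cdot)\|^2\big)\ge\tfrac14\|B\|^2 .$$
So the covariance of $S_x$ is at least $\sigma^2I/4$, and its density is at most $\sigma^{-N}$. Thus $\Pr(\|S_x\|\le\sigma)$ is at most the volume of the unit ball in $\mathbb R^N$, which is below $e^{-N}$.

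A union bound over a net of unit vectors $x$, of mesh $\sigma d^{-b-3}/2$ and size $e^{Cd\log d}$, shows that $\|S_x\|\ge\sigma/2$ for all unit $x$, except with probability $2e^{-d}$. On this event,
$$\sum_{G,G',G''}S(x,v_G,v_{G'},v_{G''})^2\ge(\beta/2)^6\sigma^2/4\ge d^{-Cp}\qquad\text{for all unit }x .$$
Each vector $S(\cdot,v_G,v_{G'},v_{G''})$ belongs to a distinct labeled diagram with $3p+1$ vertices. For large enough $a=a(b)$, these vectors are columns of $V$ and $VV^\top\succeq d^{-aq}I$. ∎

## Appendix D: Proof of Theorem 4

The functions $(i,x)\mapsto f(A^ix+b^i)$ have $O(d^K+nd^2)$ parameters, and they are polynomials of degree at most $K+1$ in those parameters. By (F2) and Markov's inequality, with probability at least $0.9$ the empirical and expected average losses differ uniformly by at most
$$\Delta=C\sqrt{(d^K+nd^2)/(nm)} .$$

One feasible choice is the best $f\in\mathcal F$ together with the inverses of the true shifts. So a $\Delta$-approximate empirical minimizer has average risk at most $\min_{f\in\mathcal F}\mathbb E(f(X)-Y)^2+3\Delta$. Each node's term in this average is at least $\inf_h\mathbb E([\hat f(h(X))]-Y)^2$. Hence $\mathcal E(\hat f)\le3\Delta$. ∎

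## Appendix E: Proof of Theorem 5

In each part we verify the hypothesis of Lemma 3.

### E.1 Part 1

Take $k=5$ and $r=\lceil\sqrt d\rceil$, so that $m\le d-r$. Fix any $n$. Let
$$\Lambda^i=g_i\,\mathrm{diag}(I_{d-r},\epsilon I_r),\qquad\delta^i=0,$$
where the $g_i$ are independent Haar orthogonal matrices. A node's data can be simulated from its labels and its Gram matrix $\Gamma_0+\epsilon^2\Gamma_1$. Here $\Gamma_0$ and $\Gamma_1$ are the $m\times m$ Gram matrices of the two blocks of ground features.

Since $m\le d-r$, the Wishart matrix $\Gamma_0$ has a density. The labels are discrete, so it still has a density conditionally on the labels and the second block. Translation is continuous in $L^1$. Hence, as $\epsilon\to0$, the joint law of $\Gamma_0+\epsilon^2\Gamma_1$ and the labels converges in total variation to that of $\Gamma_0$ and the labels.

This limit does not depend on $\theta$, because $\sin H_\theta$ is an odd function of the second block alone. By dominated convergence in $\theta$, Lemma 3 applies with $A=1$ once $\epsilon$ is small enough. As $n$ was arbitrary, $n^*(m)=\infty$.

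### E.2 Part 2

Take $k=5$, $r=d$ and independent Haar orthogonal shifts. Regard $F_\theta$ as a function on the unit sphere, and write $u_j=x_j/\|x_j\|$. Relative to Gaussian features with independent uniform labels, one node's data has density
$$L_\theta=\mathbb E_g\prod_{j=1}^m\big(1+y_jF_\theta(gu_j)\big)=\sum_{S\subseteq\{1,\dots,m\}}\Big(\prod_{j\in S}y_j\Big)R_{|S|}(u_S),$$
where $R_t=\Pi(F_\theta^{\otimes t})$. The summands are orthogonal, and
$$\|R_t\|_2^2=\mathbb E_g\,\rho_\theta(g)^t,\qquad\text{where }\rho_\theta(g)=\mathbb E_uF_\theta(u)F_\theta(gu).$$

**Step 1: discarding large sets.** Up to an error $O(d^{-3})$, $\rho_\theta(g)$ equals $\frac14\mathbb E_u[\sin H_\theta(u)\sin H_\theta(gu)]$. As a function of $\theta$, this expression is $D^{-1/2}$-Lipschitz, because $\|H_\theta-H_{\theta'}\|_2=\|\theta-\theta'\|/\sqrt D$. Its mean over $\theta$ is
$$\frac1{4e}\,\mathbb E_u\sinh Q_5(\langle u,gu\rangle).$$

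The function $u\mapsto\langle u,gu\rangle$ is 2-Lipschitz and has mean $\operatorname{tr}g/d$. By (F3) and (F6), the last display has absolute value at most
$$C\big(|\operatorname{tr}g/d|^5+d^{-5/2}\big).$$
The trace is $\sqrt d$-Lipschitz and has mean zero on each component of the orthogonal group. Applying (F3) in both $g$ and $\theta$ gives, for every $t\ge1$,
$$\big(\mathbb E_{\theta,g}|\rho_\theta(g)|^t\big)^{1/t}\le C\Big(\sqrt t\,d^{-5/2}+(t/d^2)^{5/2}\Big).$$
Using $\binom mt\le(em/t)^t$, we obtain
$$\binom mt\mathbb E_\theta\|R_t\|_2^2\le\Big[\frac{Cm}{d^2}\Big(d^{-1/2}+(t/d^2)^{3/2}\Big)\Big]^t .$$
Let $m\le cd^2$ with $c$ small. The bracket is then at most $d^{-1/2}$ for $t\le d$, and at most $1/2$ for $d<t\le m$. So the terms with $|S|>s$ have total expected squared norm at most
$$2d^{-(s+1)/2}+2^{-d}\le d^{-s/2}.$$

**Step 2: discarding high degrees.** For $t\le s$, expand each factor of $F_\theta^{\otimes t}$ in spherical harmonics. Let $\tilde R_t$ keep the terms of $R_t$ with total degree at most $9s$. The spaces $\mathcal H_{\ell_1}\otimes\dots\otimes\mathcal H_{\ell_t}$ are mutually orthogonal and preserved by $\Pi$, and $\|F_\theta\|_2\le1$. Lemma 2 therefore gives $\|R_t-\tilde R_t\|_2^2\le d^{-3s}$.

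Define
$$\tilde L_\theta=\sum_{|S|\le s}\Big(\prod_{j\in S}y_j\Big)\tilde R_{|S|}(u_S).$$
There are at most $d^{2s}$ sets in this sum. Hence
$$\|\tilde L_\theta\|_2\le d^s,\qquad\mathbb E_\theta\|L_\theta-\tilde L_\theta\|_2^2\le2d^{-s/2}.$$
Call $\theta$ *good* if $\|L_\theta-\tilde L_\theta\|_2\le d^{-s/5}$. By Markov's inequality, $\theta$ is good with probability $1-o(1)$.

**Step 3: counting.** The function $\tilde L_\theta$ depends linearly on $(\tilde R_0,\dots,\tilde R_s)$. By (F5), each $\tilde R_t$ lies in a fixed space with one spanning element for each choice of degrees $(\ell_1,\dots,\ell_t)$ and each pairing of their at most $9s$ indices. So all the $\tilde L_\theta$ lie in one space of dimension at most
$$(s+1)(9s+1)^s(9s)^{9s/2}\le N:=(10s)^{6s}.$$

Cover its ball of radius $d^s$ by $A\le(3d^{2s})^N$ balls of radius $d^{-s}$. For each ball that contains some $\tilde L_\theta$ with $\theta$ good, choose one such $\theta$ as a representative. Every good $\theta$ then has a representative $\theta'$ with $\|L_\theta-L_{\theta'}\|_2\le4d^{-s/5}$. For $n\le d^{s/6}$,
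$$\mathrm{TV}(\mathsf P_\theta,\mathsf P_{\theta'})\le2nd^{-s/5}=o(1).$$
This proves the last statement of the theorem.

Finally, take $s=\lfloor\log d/(7\log\log d)\rfloor$. Then $N\le d$, so $\log A\le3d\log^2d=o(D)$. Let $\mathsf P'_\theta=\mathsf P_{\theta'}$, choosing any representative when $\theta$ is not good. Let $\mathsf Q$ be the average of the representatives' laws. Lemma 3 gives $n^*(m)>\lfloor d^{s/6}\rfloor$.

### E.3 Part 3

Take $k=K$, $r=d$ and no shifts. Let $\mathsf Q$ have Gaussian features and independent uniform labels. Then $\mathsf P_\theta\le2^{nm}\mathsf Q$. Since $D\ge cd^K$, Lemma 3 applies whenever $nm\le cd^K$, for a smaller constant $c$. ∎

## Appendix F: Proof of Useful Lemmas

### F.1 Proof of Lemma 1

The node estimates covariances from differences $(x-\tilde x)/\sqrt2$ of disjoint pairs of samples, in which the translation cancels. The first batch of $Cd$ pairs gives $S=\Lambda\hat\Sigma\Lambda^\top$. By (F1), $\|\hat\Sigma-I\|_{\rm op}\le1/10$ with probability at least $1-e^{-d}$. Condition on such a batch.

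Multiply all remaining features by $S^{-1/2}$. They become $AX+b$, where $A=S^{-1/2}\Lambda$ satisfies $A^\top A=\hat\Sigma^{-1}$. Thus $\Sigma=AA^\top$ satisfies $\|\Sigma-I\|_{\rm op}\le1/9$, and $O=\Sigma^{-1/2}A$ is orthogonal.

From $\ell$ fresh batches, form independent unbiased estimates $\Sigma_1,\dots,\Sigma_\ell$ of $\Sigma$. By (F1), $\mathbb E\|I-\Sigma_j\|_{\rm op}^2\le1/4$. Put
$$W=\sum_{t=0}^\ell\binom{2t}t4^{-t}\prod_{j=1}^t(I-\Sigma_j).$$
By independence, $\mathbb EW$ is the truncated binomial series of $\Sigma^{-1/2}$. The coefficients are at most one, so
$$\|\mathbb EW-\Sigma^{-1/2}\|_{\rm op}\le2^{-\ell},\qquad\mathbb E\|W\|_{\rm op}^2\le4 .$$

To estimate a moment of order $j\le2K$, take a fresh labeled sample $(x,y)$, fresh features $x_1,\dots,x_j$, and independent copies $W_1,\dots,W_j$ of $W$. Form
$$y\;W_1(x-x_1)\otimes\dots\otimes W_j(x-x_j).$$
Since $\mathbb EX=0$, its expectation is $((\mathbb EW)A)\cdot M_j$. This is within $d^C2^{-\ell}$ of $O\cdot M_j$. Its second moment is at most $d^C$, by independence and sub-Gaussianity. Omitting $y$ treats $\mathbb EX^{\otimes j}$ in the same way.

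Repeating the construction $R$ times on disjoint samples proves the first claim. For orthogonal $\Lambda$, skip the first batch and take $W=I$ and $O=\Lambda$. ∎

### F.2 Proof of Lemma 2

Suppose first that some $\ell_j>9s$. View an invariant tensor of unit norm as a linear map $B$ from the other factors to $\mathcal H_{\ell_j}$. The symmetric operator $BB^\top$ commutes with the group and has trace one. By irreducibility, it equals $I/\dim\mathcal H_{\ell_j}$. Therefore
$$\langle B,v\rangle^2\le\|v\|_2^2/\dim\mathcal H_{\ell_j}.$$
Maximizing over $B$ and using $\dim\mathcal H_{\ell_j}\ge\binom d{9s}\ge d^{3s}$ gives the claim.

Otherwise, $\ell=\sum_j\ell_j$ satisfies $9s<\ell\le9s^2\le\sqrt d$. If $\ell$ is odd, then $\Pi v=0$. If $\ell$ is even, identify each $F_j$ with a traceless tensor of the same norm.

The normalized pairings $d^{-\ell/4}\omega_\pi$ are unit vectors with nonnegative inner products. For a standard Gaussian vector $Z$, Wick's formula gives $\sum_\pi\omega_\pi=\mathbb EZ^{\otimes\ell}$. So each row of their Gram matrix sums to
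$$d^{-\ell/2}\,\mathbb E\|Z\|^\ell=\prod_{0\le i<\ell/2}(1+2i/d)\le3/2 .$$
By diagonal dominance, the Gram matrix is at least $I/2$.

If $\pi$ pairs two indices of one factor, then $\langle\omega_\pi,v\rangle=0$ by tracelessness. Otherwise, contracting the factors one at a time and applying Cauchy–Schwarz gives $|\langle\omega_\pi,v\rangle|\le\|v\|_2$. There are at most $\ell^{\ell/2}$ pairings. By (F5),
$$\|\Pi v\|_2^2\le2(\ell/d)^{\ell/2}\|v\|_2^2\le d^{-3s}\|v\|_2^2,$$
where the last step uses $9s<\ell\le9\log^2d$. ∎

### F.3 Proof of Lemma 3

**Regularity.** For $j\in\{3,4\}$, consider the linear map
$$B\mapsto\mathbb E\big[\langle B,(X/\|X\|)^{\otimes j}\rangle X^{\otimes j}\big]$$
on symmetric tensors. It is self-adjoint. Since $\|X\|$ is independent of $X/\|X\|$, its quadratic form is
$$\frac{\mathbb E\|X\|^j}{\mathbb E\|X\|^{2j}}\;\mathbb E\langle B,X^{\otimes j}\rangle^2\ge cd^{-2}\|B\|^2 .$$
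Here we used $\mathbb E\langle B,X^{\otimes j}\rangle^2\ge j!\|B\|^2$, the contribution of the top Hermite component.

Let $B_j$ be the preimage of $d^{-8}G_j$ under this map, with $G_3,G_4$ as in Theorem 3. Set
$$\zeta(u)=\langle B_3,u^{\otimes3}\rangle+\langle B_4,u^{\otimes4}\rangle .$$
With probability $1-o(1)$ we have $\|G_j\|\le2d^2$, and then $|\zeta|\le d^{-3}$. By parity, $\zeta$ adds exactly $d^{-8}G_j$ to $M_j$ for $j=3,4$. The contribution of $\frac12\sin H_\theta$ to each of these tensors has norm at most $Cd^2$.

Put $a_0=a(8)$. By Theorem 3 and Fubini's theorem, we can fix $\zeta$ with $|\zeta|\le d^{-3}$ so that $P_\theta$ is $a_0$-regular with probability $1-o(1)$. It is then $a$-regular for every $a\ge a_0$.

**A good predictor exists.** For each $x$, the variable $H_\theta(x)$ is standard Gaussian. We have $\mathbb E_XH_\theta^2=\|\theta\|^2/D\to1$ in probability. Also, $\mathbb E_X[H_\theta\sin H_\theta]$ has mean $e^{-1/2}$, and its variance is at most $4/D$ by the Gaussian Poincaré inequality.

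The function $f(x)=0.3\,(\|x'\|/\sqrt r)^kH_\theta(x)$ is a homogeneous polynomial of degree $k$. With probability $1-o(1)$ over $\theta$, it satisfies $\mathbb Ef^2\le1$, so it lies in $\mathcal F$, and its risk is
$$1-0.3e^{-1/2}+0.09+o(1)\le0.92 .$$
Let $\Theta$ be the set of $\theta$ for which these statements hold and $P_\theta$ is regular. Then $\Pr(\Theta)=1-o(1)$.

**One output serves few tasks.** Fix a polynomial $\hat f$ of degree at most $K$. Suppose that $\theta\in\Theta$ and $\mathcal E(\hat f)\le0.01$ under $P_\theta$. Then some $\varphi=[\hat f\circ h]$ has risk at most $0.94$. This risk equals $1-2\mathbb E[\varphi F_\theta]+\mathbb E\varphi^2$. Hence $\mathbb E[\varphi F_\theta]\ge0.03$, and so $\mathbb E[\varphi\sin H_\theta]\ge0.05$.

By (F2), the class $\{[\hat f\circ h]:h\text{ affine}\}$ has a $0.01$-net of size $e^{Cd^2}$ in Gaussian $L^2$. For each member $\varphi$ of the net, the map $\theta\mapsto\mathbb E[\varphi\sin H_\theta]$ is odd and $D^{-1/2}$-Lipschitz. By (F3),
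$$\Pr_\theta\big(\theta\in\Theta,\ \mathcal E(\hat f)\le0.01\big)\le\exp(Cd^2-0.0008D). \tag{3}$$

**Conclusion.** Under $\mathsf Q$, the output of any algorithm is independent of $\theta$. By (3) and the hypothesis of the lemma, the probability that $\theta\in\Theta$ and the algorithm succeeds under $\mathsf P_\theta$ is at most
$$o(1)+A\exp(Cd^2-0.0008D).$$
With $c_0=0.0004$ this is $o(1)$, because $D\ge cd^{5/2}$. An algorithm meeting the definition of $n^*(m)$ with at most $n$ nodes would make this probability at least $\frac23\Pr(\Theta)=\frac23-o(1)$. Hence $n^*(m)>n$. ∎
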